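# Separating Convolutive Mixtures by Decorrelation: Linear Stability and the Threshold for Permutation Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study blind source separation by minimizing the cross-correlation of the outputs when the sources are only approximately uncorrelated. For three instantaneously mixed sources, Hou proved an error bound of order $(\epsilon+\delta)^{1/2}$, where $\epsilon$ and $\delta$ measure the cross-correlation of the sources and of the outputs. We treat any number of sources mixed by finite impulse response filters, using finitely many shifts. Suppose that the combined mixing and demixing filter has degree $m$ and is well conditioned on the unit circle. Suppose also that every pair of sources satisfies a spectral diversity condition with constant $\gamma$, at an order that is an explicit multiple of $m$. We prove that each output is then a filtered single source up to an error $O((\epsilon+\delta)/\gamma)$, provided that $\epsilon+\delta\le c\gamma/\sqrt{m+1}$. The constants depend only on the conditioning, and not on the filter length or the number of sources. For two sources with lossless mixing, we show that no method can improve the rate or the threshold by more than an absolute constant factor. We also prove a linear bound, with a constant that grows with $m$, for filters that may be singular on the unit circle but have an invertible first tap.

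## 1 Introduction

A microphone in a room records each speaker together with that speaker's echoes. Blind source separation (BSS) tries to undo this mixing without knowing the room. One of the simplest strategies is to filter the recordings until the outputs are uncorrelated. Real sources are never exactly uncorrelated, so one needs to know how much correlation this strategy can tolerate, and whether the answer deteriorates as the echoes become longer.

### 1.1 A Brief Review

Three lines of work are relevant.

The first concerns instantaneous mixtures, where decorrelation is a joint diagonalization problem. Hou [8, Theorem 2.12] showed that the error of a global minimizer is $O((\epsilon+\delta)^{1/2})$ when the mixing matrix is well conditioned and the source autocorrelations are jointly linearly independent. Linear bounds under pairwise conditions are known in this setting. Afsari [1] obtained first order bounds in terms of a modulus of uniqueness, and further perturbation bounds are due to Shi and Cai [16] and to Cai and Li [3]. See also Schell [15] for dependent sources and He and Kressner [6] for a randomized algorithm. These results concern constant demixing matrices.

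The second concerns exact identifiability of convolutive mixtures from second order statistics. The two-channel problem was studied in [18, 11]. Hua and Tugnait [10] and Hua, An and Xiang [9] treated many stationary sources with distinct spectra, and Rahbar, Reilly and Manton [14] treated quasistationary sources. Our use of a pairwise condition on the spectra follows this line of work. These identifiability theorems assume exactly uncorrelated sources. Hou [8, Theorem 3.7] states a stability result for two convolutively mixed sources, but its hypothesis cannot hold for filters with more than one tap (Remark 4.2).

The third concerns the permutation problem: an output may follow one source in one frequency band and another source in the next. Parra and Spence [13] proposed to prevent this by limiting the length of the demixing filter. A uniform permutation is proved for the exact model in [14], and guarantees for sparse filters are given in [2]. We know of no earlier result that determines how much source correlation a filter of given length can withstand.

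### 1.2 Summary of the Main Contributions

Our main result is Theorem 2.9. Let the combined filter $P=BA$ have degree at most $m$ and singular values in $[1/\kappa,1]$ on the unit circle. Let the source spectra be bounded by $\Phi$ and pairwise diverse with constant $\gamma$ at order $Jm$, where $J=\lceil\kappa\log(40\kappa^2\Phi/\gamma)\rceil$. Then the interference in output $i$ is at most

$$\Delta_i=\frac{3\kappa(\kappa\delta_i+\epsilon)}{\gamma},\qquad\text{provided that}\quad 27\kappa m\Delta_i^2\le1 .$$

Here $\delta_i$ measures only the cross-correlations involving output $i$. Neither $J$ nor $\Delta_i$ contains an explicit dependence on $m$ or on the number of sources.

The case $m=0$ replaces the square root in [8, Theorem 2.12] by a linear rate, under a weaker condition on the sources. The principal novelty is the case $m>0$. To our knowledge, this is the first non-asymptotic error bound for convolutive decorrelation whose constant does not grow with the filter length. Corollary 2.11 applies it to a blind optimization problem and allows an arbitrarily ill-conditioned constant factor in the mixing filter.

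Theorem 3.1 shows that the rate and the threshold are optimal. For two sources and lossless mixing of degree $q$, the best achievable worst-case error is of order $\epsilon/\gamma$ when $\epsilon\le c\gamma/\sqrt{q+2}$. It is bounded below by a constant when $\epsilon\ge3\gamma/\sqrt{q+2}$, even if the law of the mixtures is known exactly.

Finally, Theorem 4.1 gives a linear bound without conditioning on the unit circle, for generic stationary sources and filters with an invertible first tap. It covers the convolutive optimization problem of [8]. We do not address the computation of a global minimizer.

### 1.3 Organization of the Paper

Section 2 sets up the model and proves exact recovery and stability. Section 3 proves the matching lower bounds. Section 4 treats degenerate filters.

## 2 Recovery of Convolutive Mixtures

### 2.1 Problem Setting

There are $d\ge2$ real sources $s$ with mean zero, and $d$ mixtures $x$. The mixtures and the recovered signals $v$ are

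$$x(t)=\sum_{n=0}^{q}A_ns(t-n),\qquad v(t)=\sum_{n=0}^{r}B_nx(t-n).$$

Put $z=e^{-i\omega}$ and $A(z)=\sum_n A_nz^n$, and define $B(z)$ likewise. The combined filter $P=BA=\sum_nP_nz^n$ is a real matrix polynomial of degree at most $m=q+r$. On the unit circle, $P^*=P(1/z)^T$.

We allow $L\ge1$ epochs with the same filters. In epoch $\ell$ the sources are modelled as jointly weakly stationary, with covariances $C^s_{\ell,n}=\mathbb E[s(t)s(t-n)^T]$. We define $C^v_{\ell,n}$ in the same way. The stationary setting of [8] is $L=1$.

We write $|\cdot|$ for the Euclidean norm. For a quantity that depends on the epoch, $|\cdot|$ denotes the root mean square of its Euclidean norms over the epochs. For a function $\phi$ of $\omega$, set

$$\|\phi\|^2=\frac1{2\pi}\int_{-\pi}^{\pi}|\phi(\omega)|^2\,d\omega ,$$

and let $[\phi]_N$ be its Fourier sum over the exponents $|n|\le N$. Let $\mathcal T_M$ be the space of real Laurent polynomials in $z$ with exponents in $[-M,M]$.

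Sources can be recovered only up to a permutation and a scalar filter. We therefore measure the error by

$$\sigma_{ik}(\omega)=\Big(1-\frac{|P_{ik}|^2}{\sum_j|P_{ij}|^2}\Big)^{1/2},\qquad \sigma_i(\omega)=\min_k\sigma_{ik}(\omega),\qquad \iota_i(P)=\min_k\|\sigma_{ik}\|. \tag{1}$$

Thus $\sigma_{ik}$ is the sine of the angle between row $i$ of $P$ and the $k$th coordinate axis. A small $\|\sigma_i\|$ means that output $i$ is dominated by one source at most frequencies. A small *interference* $\iota_i$ means that it is also the same source at these frequencies.

### 2.2 Optimization

Fix integers $M,N\ge0$ and put $N_1=N+2M$. The residual of output $i$ is defined by

$$\delta_i(B)^2=\frac1L\sum_{\ell=1}^L\sum_{j\ne i}\sum_{|n|\le N_1}C^v_{\ell,n}(j,i)^2 . \tag{2}$$

For $L=1$, the objective of [8] is $F(B)=\sum_i\delta_i(B)^2$. Our estimates hold for every $B$ satisfying their hypotheses, however it was found.

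For a concrete blind method, let $\bar S^v$ be the spectral density matrix of $v$, averaged over the epochs. Given $0<b\le1$, consider

$$\text{minimize }\ \max_i\delta_i(B)\qquad\text{subject to}\quad \deg B\le r,\quad \tfrac b4I\preceq\bar S^v(\omega)\preceq I\ \text{ for a.e. }\omega. \tag{3}$$

This problem involves only the second order statistics of $x$.

### 2.3 Physical Assumptions

Let $E_\ell(\omega)$ be the off-diagonal part of $\sum_{|n|\le N_1}C^s_{\ell,n}z^n$.

**Assumption 2.1 (EpsCorrelation).** *The number $\epsilon\ge0$ satisfies*

$$\frac1L\sum_\ell\frac1{2\pi}\int_{-\pi}^\pi\|E_\ell(\omega)\|_{\rm op}^2\,d\omega\le\epsilon^2 .$$

If every source cross-correlation with $|n|\le N_1$ has modulus at most $\epsilon_0$, as in [8], one can take $\epsilon=d\sqrt{2N_1+1}\,\epsilon_0$.

Let $f_{\ell,k}$ be a bounded real even function whose Fourier coefficients for $|n|\le N_1$ are $C^s_{\ell,n}(k,k)$. One may use the power spectrum if it is bounded, and one may always use the finite Fourier sum. Write $f_k=(f_{\ell,k})_\ell$, and let $\Phi$ satisfy $|f_k(\omega)|\le\Phi$ for all $k$ and $\omega$. Define

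$$\gamma(M,N)=\min_{k\ne l}\ \min\Big\{\|[uf_k+wf_l]_N\| : u,w\in\mathcal T_M,\ \|u\|^2+\|w\|^2=1\Big\}. \tag{4}$$

For each pair of sources, the inner minimum is the smallest singular value of a finite block Toeplitz matrix of autocorrelations.

**Assumption 2.2 (Cdiverse).** *We have $\gamma(M,N)\ge\gamma>0$.*

We call $M$ the *order* of this condition. Taking $u=1$ and $w=0$ shows that $\gamma\le\Phi$.

**Assumption 2.3 (Pcond).** *For some $\kappa\ge2$, all singular values of $P$ lie in $[1/\kappa,1]$ on the unit circle.*

The upper bound is a normalization of $B$. We will see that the constraint in (3) enforces this assumption, up to a constant factor, when the source spectral density is bounded above and below.

**Remark 2.4.** Assumption 2.2 holds in the following situations.

(i) For $M=0$ it says that no two autocorrelation vectors are linearly dependent, and $\gamma(0,N)$ is an unnormalized form of the modulus in [1]. One source may be white noise. Assumption Cstable of [8] implies $\gamma(0,N)\ge1/C_s$.

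(ii) For $L=1$ and generic autocorrelations, $\gamma(M,2M+1)>0$. The Gram determinant for a pair is a polynomial in the autocorrelations, so one example suffices. Take $f_k=2+\cos((M+1)\omega)$ and $f_l=3+\cos((M+1)\omega)$. No truncation occurs in (4). If $uf_k+wf_l=0$, then $u$ vanishes at the $2M+2$ distinct zeros of $f_l$ in $\mathbb C\setminus\{0\}$, so $u=w=0$.

(iii) For nonstationary sources, the constant need not decay with $M$. Suppose that $|uf_k(\omega)+wf_l(\omega)|\ge\gamma_0$ for all $\omega$, all $k\ne l$ and all complex numbers with $|u|^2+|w|^2=1$. Suppose also that $|f_k-[f_k]_T|\le\gamma_0/3$ for all $k$ and $\omega$. Then the truncation in (4) with $N=M+T$ removes a part of norm at most $\sqrt2\gamma_0/3$. Hence $\gamma(M,M+T)\ge\gamma_0/2$ for every $M$.

Section 3 gives stationary examples whose constant also does not decay with the order.

### 2.4 Exact Recovery

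Exact recovery and stability both follow from one estimate, which we now prepare. We suppress the epoch index where possible. Put $D=\operatorname{diag}(f_1,\dots,f_d)$ and $S=D+E$. Fix an output $i$, let $g=P^*e_i$, and write

$$PSg=\lambda e_i+h,\qquad h_i=0. \tag{5}$$

Assume $N_1\ge m$, as will be the case in all our results. The Fourier coefficients of $PSP^*$ with $|n|\le N_1-m$ are the matrices $C^v_n$. Therefore

$$\|[h]_{N_1-m}\|\le\delta_i . \tag{6}$$

We have no information on the output spectrum $\lambda$, and we will eliminate it with an exterior product. For $a,a'\in\mathbb C^d$, let $a\wedge a'=(a_ka'_l-a_la'_k)_{k<l}$. Lagrange's identity gives $|a\wedge a'|^2=|a|^2|a'|^2-|a^*a'|^2$. In particular, this norm is unitarily invariant.

**Lemma 2.5.** *Let $y$ be a vector of real Laurent polynomials, and define $W\ge0$ by $W^2=\sum_{k\ne l}|y_k|^2|g_l|^2$. Then*

$$W\ge|y||g|\,\sigma_i,\qquad |y\wedge g|\le\sqrt2\,W,\qquad |y\wedge Dg|\le\sqrt2\,\Phi W. \tag{7}$$

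*If Assumption 2.2 holds and, for some integer $c$, all $z^cy_kg_l$ belong to $\mathcal T_M$, then*

$$\gamma\|W\|\le\|[z^c\,y\wedge Dg]_N\|. \tag{8}$$

*Proof.* We have $W^2=\sum_k|y_k|^2(|g|^2-|g_k|^2)\ge|y|^2|g|^2\sigma_i^2$. The $(k,l)$ entry of $y\wedge Dg$ is $y_kg_lf_l-y_lg_kf_k$, whose norm is at most $\Phi(|y_kg_l|+|y_lg_k|)$. Squaring and summing gives the third inequality in (7), and the second is proved in the same way. For (8), apply (4) to each entry, square, and sum over $k<l$. $\square$

The natural choice is $y=P^{-1}e_i$, but this is not a polynomial. We use instead the classical Chebyshev approximation of an inverse, as in [4].

**Lemma 2.6.** *For $\kappa\ge2$ and $J\ge1$, there is a real polynomial $\psi(t)=1-t\chi(t)$ of degree $J$ such that, on $[\kappa^{-2},1]$,*

$$|\psi|\le2e^{-2J/\kappa},\qquad \max(|\psi|,|\psi'|)\le4\kappa^2e^{-J/\kappa}.$$

*Proof.* Let $T_J$ be the Chebyshev polynomial and put $\xi(t)=(1+\kappa^{-2}-2t)/(1-\kappa^{-2})$. Take $\psi(t)=T_J(\xi(t))/T_J(\xi(0))$. Then

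$$T_J(\xi(0))\ge\frac12\Big(\frac{\kappa+1}{\kappa-1}\Big)^J\ge\frac12e^{2J/\kappa}.$$

On $[-1,1]$ we have $|T_J|\le1$ and $|T_J'|\le J^2$, and also $|\xi'|\le8/3$. This gives the first bound and $\max(|\psi|,|\psi'|)\le6J^2e^{-2J/\kappa}$. Finally, $J^2e^{-J/\kappa}\le4\kappa^2/e^2$. $\square$

For the rest of this section, set

$$J=\Big\lceil\kappa\log\frac{40\kappa^2\Phi}{\gamma}\Big\rceil,\qquad \Delta_i=\frac{3\kappa(\kappa\delta_i+\epsilon)}{\gamma}. \tag{9}$$

**Proposition 2.7.** *Suppose that Assumptions 2.1–2.3 hold and $M\ge Jm$. Then $\|\sigma_i\|\le\Delta_i$ for every $i$. No smallness of $\epsilon$ or $\delta_i$ is required.*

*Proof.* Put $\eta=\gamma/(10\Phi)\le1/10$. By Lemma 2.6 and (9), we have $|\psi|,|\psi'|\le\eta$ on $[\kappa^{-2},1]$. This interval contains the spectrum of $G=P^*P$. Define

$$R=\psi(G),\qquad Q=\chi(G)P^*,\qquad y=Qe_i=\chi(G)g .$$

Then $QP=I-R$ and $\|R\|_{\rm op}\le\eta$. Since $y=(I-R)P^{-1}e_i$ and $g^*P^{-1}e_i=1$, we get

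$$\|Q\|_{\rm op}\le1.1\kappa,\qquad 0.9\le|y|\le1.1\kappa,\qquad |g|\le1,\qquad |y||g|\ge0.9 . \tag{10}$$

Multiplying (5) by $Q$ gives $Dg=\lambda y+Qh-(I-R)Eg+RDg$. Taking the exterior product with $y$ removes $\lambda$:

$$y\wedge Dg=y\wedge Qh-y\wedge(I-R)Eg+y\wedge RDg. \tag{11}$$

*Step 1: the last term of (11).* We show that this term is bounded by a small multiple of $W$, so that the inexact inverse leaves no error floor.

Let $\varphi(t)=1/\chi(t)=t/(1-\psi(t))$, so that $g=\varphi(G)y$. On $[\kappa^{-2},1]$,

$$\varphi'=\frac1{1-\psi}+\frac{t\psi'}{(1-\psi)^2}\ge\frac1{1.1}-\frac{0.1}{0.81}>\frac12 .$$

Hence $|\psi(t)-\psi(t')|\le2\eta|\varphi(t)-\varphi(t')|$ on this interval. Fix $\omega$. Let $t_j$ be the eigenvalues of $G$, and let $\hat y_j$ be the coordinates of $y$ in an orthonormal eigenbasis. By unitary invariance and (7),

$$|y\wedge Ry|^2=\sum_{j<j'}|\hat y_j\hat y_{j'}|^2\,|\psi(t_j)-\psi(t_{j'})|^2\le4\eta^2|y\wedge\varphi(G)y|^2\le8\eta^2W^2 .$$

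In each epoch, write $Dg=\mu y+o$ with $o\perp y$. Then $|\mu|\le|Dg|/|y|\le\Phi/0.9$, and $|y||o|=|y\wedge Dg|\le\sqrt2\,\Phi W$. Consequently,

$$|y\wedge RDg|\le|\mu|\,|y\wedge Ry|+\eta|y||o|\le\Big(\frac{2\sqrt2}{0.9}+\sqrt2\Big)\eta\Phi W\le5\eta\Phi W=\frac\gamma2W. \tag{12}$$

*Step 2: the degrees.* The exponents of $g$ lie in $[-m,0]$, and those of $Q$ and $y$ lie in $[-Jm,(J-1)m]$. All coefficients are real. Thus $z^my_kg_l\in\mathcal T_M$, and (8) applies with $c=m$.

Similarly, each $z^my_kQ_{lj}$ belongs to $\mathcal T_{2M-m}$. It follows that $[z^my\wedge Qh]_N$ is unchanged when $h$ is replaced by $[h]_{N_1-m}$. By (6) and (10),

$$\|[z^my\wedge Qh]_N\|\le1.21\kappa^2\delta_i .$$

By Assumption 2.1 and (10), we also have $\|y\wedge(I-R)Eg\|\le1.21\kappa\epsilon$.

*Step 3: conclusion.* Multiply (11) by $z^m$ and apply $[\,\cdot\,]_N$, which does not increase norms. Using (8), (12) and Step 2, we obtain

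$$\gamma\|W\|\le1.21\kappa(\kappa\delta_i+\epsilon)+\frac\gamma2\|W\| .$$

By (7) and (10), $\sigma_i\le W/0.9$. Since $2.42/0.9<3$, the proposition follows. $\square$

**Theorem 2.8.** *Under the hypotheses of Proposition 2.7, suppose that $\epsilon=0$ and $\delta_i=0$ for all $i$. Then $P$ is the product of a permutation matrix and a diagonal matrix polynomial.*

*Proof.* Each $\sigma_i$ vanishes identically, so $P_{ik}P_{il}\equiv0$ for $k\ne l$. The entries are polynomials, so each row has at most one nonzero entry. Invertibility of $P$ completes the proof. $\square$

### 2.5 Stability Analysis

Proposition 2.7 separates the sources frequency by frequency. It remains to rule out a change of source between frequencies. This is the only step in which the filter length restricts the size of the perturbation.

**Theorem 2.9.** *Suppose that Assumptions 2.1–2.3 hold and $M\ge Jm$, with $J$ and $\Delta_i$ given by (9).*

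*(a) If $27\kappa m\Delta_i^2\le1$, there is a source $\pi(i)$ such that*

$$\iota_i(P)\le\|\sigma_{i\pi(i)}\|\le\Delta_i,\qquad \sum_{k\ne\pi(i)}\sum_{n=0}^mP_n(i,k)^2\le\Delta_i^2 . \tag{13}$$

*(b) If $27\kappa(m+\kappa)\Delta_i^2\le1$ for every $i$, then $\pi$ is a permutation and $|P_{i\pi(i)}|\ge1/(\sqrt2\kappa)$ on the unit circle.*

*Proof.* (a) If $m=0$, every $\sigma_{ik}$ is constant, and we choose $\pi(i)$ so that $\sigma_{i\pi(i)}=\sigma_i$.

Let $m\ge1$. Bernstein's inequality states that a trigonometric polynomial $\phi$ of degree at most $m$ satisfies $\sup|\phi'|\le m\sup|\phi|$ (see [5]). Applying it to the scalar products of $g$ with constant unit vectors gives $|g'|\le m$. Since $|g|\ge1/\kappa$, the unit vector $g/|g|$ is $\kappa m$-Lipschitz in $\omega$. The function $\sigma_i$ is the distance of this vector from the union of the complex coordinate axes, so it is $\kappa m$-Lipschitz too.

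If $\sigma_i\ge1/\sqrt2$ at some frequency, then

$$\|\sigma_i\|^2\ge\frac1\pi\int_0^{1/(\sqrt2\kappa m)}\Big(\frac1{\sqrt2}-\kappa mt\Big)^2dt=\frac1{6\sqrt2\,\pi\kappa m}>\frac1{27\kappa m}\ge\Delta_i^2 .$$

This contradicts Proposition 2.7. Hence the sets $\{\omega:|g_k|^2>|g|^2/2\}$, $k=1,\dots,d$, cover the circle. They are open and disjoint, so one of them is the whole circle. Call its index $\pi(i)$.

In both cases $\sigma_{i\pi(i)}=\sigma_i$, which proves the first part of (13). The second part follows from $|g|\le1$ and Parseval's identity.

(b) We have $\sigma_{i\pi(i)}<1/\sqrt2$ everywhere. For $m\ge1$ this was just shown, and for $m=0$ it follows from $\Delta_i^2<1/2$. Together with $|g|\ge1/\kappa$, it gives the lower bound on $|P_{i\pi(i)}|$.

Suppose that $\pi(i)=\pi(j)=k$ with $i\ne j$. At each frequency, some combination of rows $i$ and $j$, with a unit coefficient vector, has zero $k$th entry. Its squared norm is at least $\kappa^{-2}$ and at most $\sigma_{ik}^2+\sigma_{jk}^2$. Integration gives $\kappa^{-2}\le\Delta_i^2+\Delta_j^2\le2/(27\kappa^2)$, a contradiction. $\square$

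**Remark 2.10.** In the instantaneous problem (5) of [8], the rows of $B$ are unit vectors, $|\det B|\ge b_0$, and $A$ has bounded condition number. A constant multiple of $P$ therefore satisfies Assumption 2.3. Take $m=M=0$ and use Remark 2.4(i). Under the hypotheses of [8, Theorem 2.12], every feasible $B$ with $F(B)\le\delta^2$ then has error $O(\epsilon+\delta)$.

### 2.6 Recovery by Global Minimizers

We now apply the theorem to problem (3). A filter $H$ is called *lossless* if $H^*H=I$ on the unit circle.

**Corollary 2.11.** *Suppose that the sources have spectral densities $S^s_\ell\preceq I$ whose average $\bar S^s$ over the epochs satisfies $\bar S^s\succeq bI$. Put $\kappa=2/b$ and $\Phi=1$, and suppose that Assumptions 2.1 and 2.2 hold with $M\ge J(q+r)$. Let $A=A_cH$, where $A_c$ is any invertible constant matrix and $\deg H\le q$. Assume one of the following:*

*(i) $H$ is lossless, $r=q$ and $\theta=0$;*

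*(ii) the singular values of $H$ lie in $[1/\kappa_H,1]$ on the unit circle, with $\kappa_H\ge2$, and $r=(2J'-1)q$, where $J'=\lceil\frac{\kappa_H}2\log\frac2\theta\rceil$ and $0<\theta\le1/3$.*

*Then (3) has a global minimizer. For every global minimizer, Theorem 2.9 applies to $\sqrt b\,P$ with*

$$\Delta_i\le\frac{18(\epsilon+2\theta)}{b\gamma}.$$

*Proof.* For feasible $B$ we have $bPP^*\preceq P\bar S^sP^*\preceq I$ and $PP^*\succeq P\bar S^sP^*\succeq\frac b4I$. Thus $\sqrt b\,P$ satisfies Assumption 2.3 with $\kappa=2/b$. Its residuals are $b\delta_i(B)$, so

$$\Delta_i=\frac{6(2\delta_i(B)+\epsilon)}{b\gamma}.$$

The feasible set is closed, and it is bounded because $A$ is invertible on the circle. It now suffices to find a feasible $B^0$ with $\delta_i(B^0)\le\epsilon+3\theta$ for all $i$.

In case (i), take $B^0=z^qH^*A_c^{-1}$, so that $B^0A=z^qI$.

In case (ii), apply Lemma 2.6 with $\kappa_H$ and $J'$, and take

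$$B^0=(1+\theta)^{-1}z^{J'q}\chi(H^*H)H^*A_c^{-1}.$$

This is a polynomial of degree at most $r$. We have $B^0A=(1+\theta)^{-1}z^{J'q}(I-R)$ with $R=\psi(H^*H)$ and $\|R\|_{\rm op}\le\theta$. Its singular values lie in $[1/2,1]$, so $B^0$ is feasible. Moreover, $\|(I-R)S^s_\ell(I-R)-S^s_\ell\|_{\rm op}\le3\theta$, which gives the required bound on $\delta_i(B^0)$. $\square$

For $0<\epsilon\le1/3$, the choice $\theta=\epsilon$ in (ii) gives $\Delta_i=O(\epsilon/(b\gamma))$ with a demixing filter of degree $O(\kappa_Hq\log(2/\epsilon))$.

Every invertible instantaneous mixture falls under (i) with $H=I$. The bound is then independent of the condition number of $A$, for any $d$. This supplies, for the normalization in (3), the extension to many sources that is suggested after [8, Theorem 4.1]. We do not claim it for the row normalization used there.

## 3 Optimality of the Rate and of the Threshold

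In this section we show that the restriction on $\epsilon$ in Theorem 2.9 comes from the problem and not from the method.

Fix $q\ge0$ and $0<\gamma\le1/8$. Put $J=\lceil4\log(640/\gamma)\rceil$, $M=2Jq$ and $N=7M+2$. Let $\mathcal C(q,\gamma,\epsilon)$ be the class of models with the following properties:

- There are two jointly stationary Gaussian sources, with $\frac12I\preceq S^s\preceq I$.
- Assumptions 2.1 and 2.2 hold.
- The mixing filter is lossless and has degree at most $q$.

A *method* assigns to the law of $x$ a measurable transfer matrix $B(\omega)$ whose rows are nonzero almost everywhere. It need not be a polynomial. Define

$$\mathcal R(q,\gamma,\epsilon)=\inf_{\text{methods}}\ \sup_{\mathcal C(q,\gamma,\epsilon)}\ \max_i\ \iota_i(BA).$$

**Theorem 3.1.** *With these parameters,*

$$\frac{\epsilon}{4\gamma}\le\mathcal R(q,\gamma,\epsilon)\le\frac{36\epsilon}{\gamma}\qquad\text{if}\quad\epsilon\le\frac{\gamma}{530\sqrt{q+2}},$$

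*and*

$$\mathcal R(q,\gamma,\epsilon)\ge\frac1{\sqrt8}\qquad\text{if}\quad\epsilon\ge\frac{3\gamma}{\sqrt{q+2}} .$$

*The upper bound is attained by any global minimizer of (3) with $b=1/2$ and $r=q$.*

*Proof.* Corollary 2.11(i) applies with $\kappa=4$ and $m=2q$, and gives $\Delta_i\le36\epsilon/\gamma$. The condition in Theorem 2.9(b) holds because $216\cdot36^2<530^2$. This proves the upper bound.

*Two models with the same mixtures.* Let $\alpha,\beta$ be real polynomials in $z$ of degree at most $q$, with $|\alpha|^2+|\beta|^2=1$ on the circle. Form the standard lossless filter bank [17]

$$U=\begin{bmatrix}\alpha&\beta\\-z^q\bar\beta&z^q\bar\alpha\end{bmatrix}.$$

Put $Z=\operatorname{diag}(1,-1)$ and $K=3M+1$. Define

$$S=\tfrac34I+\gamma\big(Z\cos K\omega+U^*ZU\cos2K\omega\big),$$

$$S'=USU^*=\tfrac34I+\gamma\big(UZU^*\cos K\omega+Z\cos2K\omega\big).$$

Both are spectral densities of real Gaussian processes, and both lie between $\frac12I$ and $I$. Mix the first with $A=z^qI$ and the second with $A'=z^qU^*$. Both filters are lossless polynomials of degree at most $q$. In both models the mixtures have spectral density $S$, so they have the same law.

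The off-diagonal entries of $U^*ZU$ and $UZU^*$ have modulus $2|\alpha\beta|$. By Parseval's identity, both models satisfy Assumption 2.1 whenever

$$2\gamma\|\alpha\beta\|\le\epsilon. \tag{14}$$

We next check Assumption 2.2. In the first model, for $u,w\in\mathcal T_M$,

$$uf_1+wf_2=\tfrac34(u+w)+\gamma(u-w)\cos K\omega+\gamma(u-w)(U^*ZU)_{11}\cos2K\omega .$$

Since $K>2M+q$, the three terms involve disjoint sets of exponents. The first two have all their exponents in $[-N,N]$. Hence

$$\|[uf_1+wf_2]_N\|^2\ge\frac9{16}\|u+w\|^2+\frac{\gamma^2}2\|u-w\|^2\ge\gamma^2(\|u\|^2+\|w\|^2).$$

In the second model, the same argument applies with the term $\gamma(u-w)\cos2K\omega$, because $N=2K+M$. Thus both models belong to $\mathcal C(q,\gamma,\epsilon)$ when (14) holds.

A method returns the same $B$ in both models. Let $p$ be its first row. Then $\sigma_{1k}$ equals $\sin\angle(p,e_k^T)$ in the first model, and $\sigma_{1l}$ equals $\sin\angle(p,e_l^TU)$ in the second. The sine of the angle is a metric on complex lines, and $\sin\angle(e_k^T,e_l^TU)$ is either $|\alpha|$ or $|\beta|$. The triangle inequality therefore gives, whenever (14) holds,

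$$\mathcal R(q,\gamma,\epsilon)\ge\tfrac12\min(\|\alpha\|,\|\beta\|). \tag{15}$$

*The linear rate.* Take the constants $\beta=\epsilon/(2\gamma)$ and $\alpha=\sqrt{1-\beta^2}$. In the stated range, $\beta\le\alpha$ and (14) holds. Then (15) gives $\mathcal R\ge\epsilon/(4\gamma)$.

*The threshold.* We now choose $U$ to exchange the sources on half of the frequencies. Let $\mathsf k$ be the Fejér–Korovkin kernel, the multiple with mean one of

$$\Big|\sum_{j=0}^q\sin\frac{(j+1)\pi}{q+2}\,e^{ijt}\Big|^2 .$$

It is a nonnegative even trigonometric polynomial of degree $q$, and the mean of $\mathsf k(t)\cos t$ is $\cos\frac\pi{q+2}$. Using $t^2\le\frac{\pi^2}2(1-\cos t)$ on $[-\pi,\pi]$ and the Cauchy–Schwarz inequality, we get

$$\frac1{2\pi}\int_{-\pi}^\pi|t|\,\mathsf k(t)\,dt\le\frac{\pi^2}{2(q+2)} .$$

Let $\mathbf 1$ be the periodic indicator of $[-\pi/2,\pi/2]$, and let $\rho=\mathsf k*\mathbf 1$, with convolution taken in the measure $dt/2\pi$. Then $\rho$ is an even trigonometric polynomial of degree at most $q$, with values in $[0,1]$ and mean $1/2$.

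By the Fejér–Riesz theorem, a nonnegative even trigonometric polynomial of degree at most $q$ is the squared modulus of a real polynomial of degree at most $q$. We can therefore choose $|\alpha|^2=\rho$ and $|\beta|^2=1-\rho$.

A translation by $t$ changes $\mathbf 1$ on a set of normalized measure at most $|t|/\pi$. Since $\rho(1-\rho)\le|\rho-\mathbf 1|$, it follows that

$$\|\alpha\beta\|^2\le\frac1{2\pi}\int_{-\pi}^\pi\frac{|t|}\pi\,\mathsf k(t)\,dt\le\frac\pi{2(q+2)} .$$

Thus (14) holds if $\epsilon\ge\gamma\sqrt{2\pi/(q+2)}$, and in particular if $\epsilon\ge3\gamma/\sqrt{q+2}$. Since $\|\alpha\|=\|\beta\|=1/\sqrt2$, inequality (15) completes the proof. $\square$

**Remark 3.2.** Diversity at an order proportional to $m$ is necessary for a bound that holds for all well-conditioned $P$ of degree $m$. Take uncorrelated sources with bounded spectra, put $M'=\lfloor m/2\rfloor$, and let $k,l,u,w$ attain $\gamma(M',N_1)$. For small $t>0$, the filter

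$$P=\tfrac12z^{M'}\big(I+tu\,e_le_k^T+t\bar w\,e_ke_l^T\big)$$

satisfies Assumption 2.3 with $\kappa=3$. Its $(l,k)$ cross-spectrum is $t(uf_k+wf_l)/4$. Hence $\delta_k=\delta_l=t\gamma(M',N_1)/4$, while $\iota_k^2+\iota_l^2=t^2(1+o(1))$ as $t\to0$. In particular, exact recovery fails if $\gamma(M',N_1)=0$.

We do not know whether the factor $J$ in Theorem 2.9 can be replaced by an absolute constant, and we do not claim that the powers of $\kappa$ are optimal.

## 4 Analysis for the Degenerate Case

Theorem 2.9 may be unavailable for two reasons. The filter $P$ may be singular at some frequency. Also, for stationary sources with very smooth spectra, $\gamma(M,N)$ may decay so quickly in $M$ that the condition $M\ge Jm$ cannot be met. In both situations we can use the adjugate of $P$ in place of an approximate inverse. The resulting constants depend on $d$ or $m$, but Remark 2.4(ii) shows that the hypothesis on the sources is generic.

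**Theorem 4.1.** *Suppose that Assumptions 2.1 and 2.2 hold with $M\ge\lceil dm/2\rceil$. Suppose also that $\|P\|_{\rm op}\le1$ on the unit circle and $\det P\not\equiv0$.*

*(a) We have $\|\sigma_i\det P\|\le(\delta_i+\epsilon)/\gamma$. If Assumption 2.3 also holds, the conclusions of Theorem 2.9 hold with $\Delta_i$ replaced throughout by $\kappa^d(\delta_i+\epsilon)/\gamma$.*

*(b) If $p_0=|\det P_0|>0$, then for each $i$ there is a source $\pi(i)$ such that*

$$\Big(\sum_{k\ne\pi(i)}\|P_{ik}\|^2\Big)^{1/2}\le\Gamma_i:=\frac{2^m\sqrt d\,(\delta_i+\epsilon)}{\gamma\,p_0}.$$

*If $2\Gamma_i^2<p_0^2$ for every $i$, then $\pi$ is a permutation.*

*Proof.* Take $y=\operatorname{adj}(P)e_i$. Then $Py=(\det P)e_i$ and $|y|\le1$.

Let $\Lambda^2P$ be the second compound matrix, so that $(\Lambda^2P)(a\wedge a')=Pa\wedge Pa'$. Put $Y=(\det P)(\Lambda^2P)^{-1}$. By Jacobi's identity for complementary minors [7], the entries of $Y$ are, up to sign, the minors of $P$ of order $d-2$, with $Y=1$ when $d=2$. Thus $Y$ is a polynomial of degree at most $(d-2)m$. Its singular values are products of $d-2$ singular values of $P$, so $\|Y\|_{\rm op}\le1$.

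By (5), $(\Lambda^2P)(y\wedge Sg)=(\det P)\,e_i\wedge h$. Hence, almost everywhere,

$$y\wedge Dg=Y(e_i\wedge h)-y\wedge Eg .$$

Let $c=\lfloor(d-2)m/2\rfloor$. The exponents of $y_kg_l$ lie in $[-m,(d-1)m]$, so $z^{-c}y_kg_l\in\mathcal T_M$. The entries of $z^{-c}Y$ belong to $\mathcal T_{M-m}$. We multiply the identity by $z^{-c}$, truncate, and use (6) and (8). This gives

$$\gamma\|W\|\le\delta_i+\epsilon. \tag{16}$$

(a) We have $|y||g|\ge|g^*y|=|\det P|$, so the first claim follows from (7) and (16). Under Assumption 2.3, $|\det P|\ge\kappa^{-d}$. The proof of Theorem 2.9 uses only Assumption 2.3 and the inequality $\|\sigma_i\|\le\Delta_i$, so the second claim follows.

(b) For a polynomial $\phi$, let $\mathfrak m(\phi)=\exp\big(\frac1{2\pi}\int_{-\pi}^\pi\log|\phi|\,d\omega\big)$ be its Mahler measure. It is multiplicative, and by Jensen's formula (see [12]),

$$|\phi|_{z=0}\le\mathfrak m(\phi)\le\|\phi\|\le2^{\deg\phi}\,\mathfrak m(\phi).$$

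The matrix $P_0$ is the mean of $P$ over the circle, so $\|P_0\|_{\rm op}\le1$. The constant coefficient $y^0$ of $y$ satisfies $P_0y^0=(\det P_0)e_i$, and therefore $|y^0|\ge p_0$. Choose $k=\pi(i)$ with $|y^0_k|\ge p_0/\sqrt d$. For $l\ne k$,

$$\|P_{il}\|\le2^m\,\frac{\mathfrak m(y_kP_{il})}{\mathfrak m(y_k)}\le\frac{2^m\sqrt d}{p_0}\,\|y_kg_l\| .$$

Squaring, summing over $l\ne k$ and using (16) proves the bound.

Suppose that $\pi(i)=\pi(j)=k$ with $i\ne j$. A combination of rows $i$ and $j$ of $P_0$, with a unit coefficient vector, has zero $k$th entry. Its squared norm is at most $\Gamma_i^2+\Gamma_j^2<p_0^2$. This is impossible, since the smallest singular value of $P_0$ is at least $p_0$. $\square$

**Remark 4.2.** Assumptions 3.1 and 3.2 of [8] require the invertibility of a matrix whose rows contain vectorized $\tau\times\tau$ Toeplitz matrices, where $\tau=m+1$. For $\tau\ge2$, the columns corresponding to the positions $(1,1)$ and $(2,2)$ coincide, so these assumptions are never satisfied.

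Theorem 4.1(b) provides a replacement. The constraints of problem (73) in [8] bound $B$ on the unit circle and bound the determinant of its first tap from below. Let the first tap of $A$ be invertible. For $d=2$ we may take $M=m$ and $N=2m+1$, so the objective uses the shifts $|n|\le4m+1$. For generic source autocorrelations, every feasible $B$ with $F(B)\le\delta^2$ then has error $O(\epsilon+\delta)$.

**Remark 4.3.** Some lower bound on $P$ is needed in Theorem 2.9. Take two uncorrelated sources with spectra bounded by $\Phi$, and let

$$P=\frac1{\sqrt2}\begin{bmatrix}\big(\frac{1+z}2\big)^m&0\\0&\big(\frac{1-z}2\big)^m\end{bmatrix}\begin{bmatrix}1&1\\-1&1\end{bmatrix}.$$

Then $\|P\|_{\rm op}\le1$, and the output cross-spectrum has modulus at most $2^{-m}\Phi$. The residuals are therefore exponentially small. Nevertheless, $\sigma_{ik}=1/\sqrt2$ almost everywhere for all $i$ and $k$. The two outputs are nearly uncorrelated because they occupy different frequency bands, although each is an equal mixture of the sources. The spectral constraint in (3) excludes such filters.
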